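# HOW STRONG MUST THE LOCAL OSCILLATOR BE? MINIMAX ESTIMATION OF THE WIGNER FUNCTION FROM PHOTOCOUNT DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theory of quantum homodyne tomography assumes an infinitely intense local oscillator. We keep the mean number $I$ of detected oscillator photons finite, and estimate the Wigner function at a fixed point from $n$ photocount differences recorded with known efficiency $0<\eta<1$. We show that the oscillator contributes a multiplicative noise, and that the differences determine every state for every $I>0$.

Suppose that $I$ is bounded away from zero and that the Fourier transform of the Wigner function lies in a ball of $\mathbb L_2(e^{2\beta|w|^r}dw)$. For $0<r<2$, the minimax risk is asymptotically equivalent to that of an infinite oscillator if and only if $I/(\log n)^{1+r/2}\to\infty$, and we find the exact constant at this threshold. If $I=o(\log n)$, then, to first order in the logarithm of the risk, $n$ observations are worth $n^{2/\pi}$ observations with an infinite oscillator. For $r=2$ and $I=o(\log n)$, the exponent $\beta/(\beta+\gamma)$ of the rate becomes $\frac2\pi\arcsin\frac{\beta}{\beta+\gamma}$, where $\gamma=(1-\eta)/(4\eta)$.

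## 1. Introduction

In a homodyne experiment a pulse of light is mixed with a laser beam, the *local oscillator*, and the counts of two photodetectors are subtracted. When the intensity of the laser tends to infinity, the rescaled difference becomes a quadrature of the pulse plus independent Gaussian noise. Butucea, Guţă and Artiles [7] derived their statistical model through this limit and found the minimax pointwise risk for the Wigner function, with its exact constant when $r<2$. Their model was later used for the $\mathbb L_2$ and uniform risks [1, 9].

The finite oscillator has a long history in physics. The law of the count difference and its approach to the limit are studied in [3, 5, 13, 14]; see [15] for a review. Olivares et al. [11, 12] applied the infinite-oscillator reconstruction formulas to data taken with weak oscillators. Recently Avagyan, Knill and Glancy [2] proved that the joint law of the *two* counts, at fixed oscillator amplitude and all phases, determines any state whose Husimi function is determined by its moments. We know of no minimax results for the Wigner function at finite intensity.

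This paper asks how many oscillator photons are needed for the conclusions of [7] to remain true. The usual rule, that the oscillator should be much stronger than the signal, cannot decide this. The smoothness classes contain states of infinite energy, and the Gaussian deconvolution amplifies a small error in the model by a power of $n$.

Statistically, the problem has the following form. Let $g$ be the Fourier transform of the Wigner function, damped by the detector noise, and regard it as a function on $\mathbb C$. An infinite oscillator gives noisy access to $g(\omega)$. A finite one gives noisy access to $\mathbb E\,g(\omega Z)$, where $Z$ is a complex Gaussian variable with mean $1$ and variance $1/(2I)$. We thus face an additive deconvolution followed by a multiplicative one. The two do not commute, and their interaction produces the threshold.

Section 2 derives this representation. Section 3 contains the estimator and the results. Theorem 1 gives identifiability from the difference alone, with no assumption on the state. Theorem 2 gives the loss due to a finite oscillator for $r<2$, and Theorem 3 treats weak oscillators for $r\le2$. The upper and lower bounds are proved in Sections 4 and 5.

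Several tools come from earlier work. The Mellin transform is standard for multiplicative noise [4]. The two-hypotheses scheme for dominating bias comes from [7, 8]. From [7] we also take the use of a heavy-tailed mixture of thermal states, together with the Laguerre equation, to secure positivity. An exponent of the form $\frac2\pi\arcsin$ was found by Brown and Grabovsky [6] in the deterministic extrapolation of completely monotone functions, and the same harmonic measure underlies Theorem 3.

## 2. Physical background

### 2.1. States and Wigner functions

We identify $\mathbb R^2$ with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, and put $x_\phi=\langle x,e^{i\phi}\rangle$. A state of one mode of light is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$. Its Wigner function is defined by
$$\widetilde W_\rho(w)=\operatorname{Tr}\big[\rho\, e^{i(w_1\mathbf Q+w_2\mathbf P)}\big],\qquad W_\rho(x)=\frac1{4\pi^2}\int\widetilde W_\rho(w)e^{-i\langle w,x\rangle}dw .$$
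The map $\rho\mapsto\widetilde W_\rho$ is linear and injective on trace class operators. For a state, $|\widetilde W_\rho|\le1$ and $\|\widetilde W_\rho\|_2^2\le2\pi$.

The coherent state $\rho^\alpha$ centered at $\alpha\in\mathbb C$ has $\widetilde W(w)=e^{i\langle w,\alpha\rangle-|w|^2/4}$. A bounded operator is determined by its expectations in the coherent states.

### 2.2. Homodyne detection with a finite oscillator

The setup is that of [7, Section 2.4], with an oscillator of amplitude $ze^{i\phi}$, $z>0$. Put
$$I=\eta z^2,\qquad b=\sqrt{2I},\qquad \gamma=\frac{1-\eta}{4\eta}.$$
In the state $\rho^\alpha$ the two counts are independent Poisson variables with means $\frac14|be^{i\phi}\pm\sqrt\eta\,\alpha|^2$. This determines the measurement for all states [15, Section 2.1.1]. Only the difference $D$ of the counts is recorded, and its law is denoted by $p_\rho(k|\phi)$, $k\in\mathbb Z$.

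For $|s|<\pi$ we write throughout
$$S_0=\cos(s/2),\qquad S_1=\sin(s/2),\qquad\tau=S_1/S_0,\qquad t=2\sqrt\eta\,b\,\tau .$$
Let $G$ have density $\pi^{-1}e^{-|w|^2}$ on $\mathbb C$, and define
$$Z=1+G/b,\qquad Mg(\omega)=\mathbb E\,g(\omega Z),\qquad g_\rho(w)=\widetilde W_\rho(w)e^{-\gamma|w|^2}.$$
The standard photocounting formula can be rearranged as follows.

**Proposition 1.** *For every trace class $\rho$ and $|s|<\pi$,*
$$\sum_{k\in\mathbb Z}p_\rho(k|\phi)e^{isk}=(1+\tau^2)\,Mg_\rho(te^{i\phi}).\tag{1}$$

*Proof.* For $g(w)=e^{-\zeta|w|^2+i\langle w,x\rangle}$ with $\operatorname{Re}\zeta>0$, a Gaussian integration gives
$$(1+\tau^2)Mg(te^{i\phi})=\Theta_\zeta(s):=\Omega^{-1}e^{-X/\Omega},\tag{2}$$
where
$$\Omega=S_0^2+4\eta\zeta S_1^2,\qquad X=(4\eta\zeta b^2+\eta|x|^2)S_1^2-2i\sqrt\eta\,b\,x_\phi S_0S_1 .$$
The state $\rho^x$ corresponds to $4\eta\zeta=1$. Then $\Omega=1$, and $e^{-X}$ is the characteristic function of the difference of the two Poisson variables. Both sides of (1) are continuous linear functionals of $\rho$, so they agree for all $\rho$. □

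As $I\to\infty$ with $t$ fixed, (1) tends to $g_\rho(te^{i\phi})$, which is the model of [7].

## 3. Statistical procedure and results

We observe i.i.d. pairs $(D_\ell,\Phi_\ell)$, $\ell=1,\dots,n$. The phase $\Phi_\ell$ is uniform on $[0,\pi]$, and $D_\ell$ has conditional law $p_\rho(\cdot|\Phi_\ell)$. The efficiency $0<\eta<1$ is fixed and known. The intensity $I=I_n$ is known and satisfies
$$I_n\ge I_*>0 .$$

*Class of Wigner functions.* For $\beta,L>0$ and $0<r\le2$, let $\mathcal A(\beta,r,L)$ be the set of Wigner functions of states with $\int|\widetilde W_\rho|^2e^{2\beta|w|^r}dw\le4\pi^2L$. For a fixed point $x\in\mathbb C$, let
$$R_n=\inf_{\widehat W}\ \sup_{W_\rho\in\mathcal A(\beta,r,L)}\mathbb E|\widehat W-W_\rho(x)|^2 .$$
Define $U=U_n\sim\log n/(2\gamma)$ and $\varphi_n$ by
$$2\beta U^{r/2}+2\gamma U=\log n,\qquad\varphi^2(T)=\frac{L}{4\pi\beta r}T^{1-r/2}e^{-2\beta T^{r/2}},\qquad\varphi_n=\varphi(U).$$
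By [7, Theorem 1], the minimax risk with an infinite oscillator is $(1+o(1))\varphi_n^2$ if $r<2$. It is $n^{-\beta/(\beta+\gamma)}$ up to a logarithmic factor if $r=2$.

Below, $c$ and $C$ denote positive constants. They may depend on $\beta,r,L,\eta,x,I_*$ and on fixed auxiliary parameters such as $\epsilon$, but not on $n$ or $I_n$.

*Estimation method.* For $F\in\mathbb L_2(\mathbb C)$ consider the Fourier–Mellin transform
$$\widehat F(\xi,d)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty F(\sqrt u\,e^{i\vartheta})\,u^{-1/2-i\xi}e^{-id\vartheta}\,du\,d\vartheta,\qquad(\xi,d)\in\mathbb R\times\mathbb Z .$$
It satisfies $\|F\|_2^2=\frac12\sum_d\int|\widehat F|^2d\xi$. Since $\mathbb E|Z|^{-1}<\infty$, the operator $M$ is bounded on $\mathbb L_2(\mathbb C)$, and
$$\widehat{Mg}=m\,\widehat g,\qquad m(\xi,d)=\mathbb E\big[|Z|^{-1+2i\xi}e^{id\arg Z}\big].$$

**Lemma 1.** *Put $y=b^2$ and $\Gamma_d=\Gamma\big(\frac{|d|+1}2\big)/|d|!$.*

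(i) *$|m(\xi,d)|\ge e^{-y/2}y^{(|d|+1)/2}\,\Gamma_d\,e^{-\pi|\xi|/2}$.*

(ii) *$y|m(\xi,d)|$ is nondecreasing in $y$.*

(iii) *As $y\to\infty$, uniformly in $(\xi,d)$,*
$$-\log|m(\xi,d)|\le(1+o(1))\,\frac{1+\xi^2+d^2/4}{y}.$$

**Theorem 1.** *For every $I>0$, the law of $(D,\Phi)$ determines the state $\rho$ among all states. This holds for $\eta=1$ as well.*

*Proof.* By (1), the law determines $Mg_\rho$ almost everywhere. By Lemma 1(i), $m$ has no zeros, so $M$ is injective on $\mathbb L_2(\mathbb C)$. □

Let $F\in\mathbb L_2(\mathbb C)$, and let $\mathcal E\subset\mathbb R\times\mathbb Z$ be a measurable set on which $|m|$ is bounded away from zero. Define a kernel $K$ by $\widehat K=\mathbf 1_{\mathcal E}\widehat F/\overline m$. For $0<t_*\le\infty$ we estimate $\int g_\rho\overline F$ by
$$\widehat\theta=\frac\pi n\sum_{\ell=1}^n\int_{|t|\le t_*}\overline{K(te^{i\Phi_\ell})}\;\frac{e^{isD_\ell}}{1+\tau^2}\,|t|\,dt,\tag{3}$$
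where $s$ and $\tau$ are the functions of $t$ defined in Section 2.2.

**Proposition 2.** *Put $\delta_*=e^{-\min(\gamma t_*^2,\,b^2)}$ if $t_*<\infty$, and $\delta_*=0$ otherwise. For every state,*
$$\mathbb E\Big|\widehat\theta-\int g_\rho\overline F\Big|^2\le C\|\mathbf 1_{\mathcal E^c}\widehat F\|^2+C\|K\|_2^2\Big(\frac{\min(t_*^2,b^2)}n+\delta_*\Big).$$

We apply this to
$$F(w)=\frac1{4\pi^2}\,\psi(|w|^2)\,e^{\gamma|w|^2+i\langle w,x\rangle},\tag{4}$$
where $\psi$ is a real cutoff function. On $\mathcal A(\beta,r,L)$, the Cauchy–Schwarz inequality gives
$$\Big|\int g_\rho\overline F-W_\rho(x)\Big|^2\le\frac L{4\pi}\int_0^\infty(1-\psi(u))^2e^{-2\beta u^{r/2}}du .\tag{5}$$
The estimator of [7] has $\psi=\mathbf 1_{[0,U]}$. A discontinuous cutoff cannot be passed through $M^{-1}$, and the main task in the upper bounds is to find its best replacement.

### 3.1. The critical intensity

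**Theorem 2.** *Let $0<r<2$, and put*
$$\Delta_n=\frac{\beta\gamma r}{6}\,\frac{U^{1+r/2}}{I_n}.$$

(i) *If $I_n/\log n\to\infty$, then*
$$\log\frac{R_n}{\varphi_n^2}=\Delta_n+o(1+\Delta_n).$$

(ii) *If $I_n=O(\log n)$, then $\liminf_{n\to\infty}(\log n)^{-r/2}\log(R_n/\varphi_n^2)>0$.*

All our proofs apply along subsequences, so Theorem 2 has the following consequence.

**Corollary 1.** *Let $0<r<2$. Then*

- *$R_n\sim\varphi_n^2$ if and only if $I_n/(\log n)^{1+r/2}\to\infty$;*
- *$R_n=O(\varphi_n^2)$ if and only if $\liminf I_n/(\log n)^{1+r/2}>0$;*
- *$\log R_n\sim\log\varphi_n^2$ if and only if $I_n/\log n\to\infty$.*

*If $I_n/(\log n)^{1+r/2}\to a\in(0,\infty)$, then*
$$\frac{R_n}{\varphi_n^2}\longrightarrow\exp\Big(\frac{\beta r}{12\,a\,(2\gamma)^{r/2}}\Big).$$

### 3.2. Weak oscillators

**Theorem 3.** *Let $I_*\le I_n=o(\log n)$. If $0<r<2$, then*
$$\log R_n=-(1+o(1))\,2\beta\Big(\frac{\log n}{\pi\gamma}\Big)^{r/2}.$$
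*If $r=2$, then*
$$R_n=n^{-\frac2\pi\arcsin\left(\frac\beta{\beta+\gamma}\right)+o(1)} .$$

*Remarks on the rates.* For $r<2$, an infinite oscillator has $2\gamma$ in place of $\pi\gamma$, which amounts to replacing $n$ by $n^{\pi/2}$. For $r=2$ and $\beta=\gamma$, the weak oscillator changes the exponent from $1/2$ to $1/3$. The first-order term is the same for a fraction of one photon as for any $I_n=o(\log n)$.

The lower bounds remain valid if each phase is chosen in the light of the earlier observations. Our estimators use $\beta$ and $r$. We have not determined the constant in the exponent when $I_n\asymp\log n$, nor the critical intensity for $r=2$.

## 4. Proofs of upper bounds

### 4.1. The multiplier and the stochastic error

*Proof of Lemma 1.* By symmetry we may take $d\ge0$. Let $a=(d+1)/2+i\xi$. Expanding the density of $b+G$ in powers of $b$ gives
$$|m|=\sqrt y\,e^{-y}\Big|\sum_{j\ge0}\frac{y^{j+d/2}\,\Gamma(a+j)}{j!\,(j+d)!}\Big|=\frac{|\Gamma(a)|}{d!}\,e^{-y/2}|H(y)|,$$
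where $H=y^{(d+1)/2}h$ and $h(y)=e^{-y/2}\,{}_1F_1(a;d+1;y)$. Kummer's equation becomes
$$(y^{d+1}h')'=y^d(y/4+i\xi)h,\qquad H''=\Big(\frac14+\frac{i\xi}y+\frac{d^2-1}{4y^2}\Big)H .$$
Multiplying the first equation by $\overline h$ and integrating, we get
$$y^{d+1}\operatorname{Re}(h'\overline h)=\int_0^yu^{d+1}\big(|h'|^2+|h|^2/4\big)du>0 .$$
So $|h|$ increases from $h(0)=1$. Part (i) follows from the inequality $|\Gamma(a)|\ge\Gamma(\operatorname{Re}a)(\cosh\pi\xi)^{-1/2}$, valid for $\operatorname{Re}a\ge1/2$ [10, 5.6.7].

Write $H'/H=P+iQ$. Then $P\ge1/(2y)$, and
$$P'=\frac14+\frac{d^2-1}{4y^2}+Q^2-P^2 .\tag{6}$$
We claim that $P>\frac12-\frac1y$. This is clear for $y<3$. At a first point of equality $y\ge3$, (6) would give $P'\ge\frac1y-\frac5{4y^2}>\frac1{y^2}$, which is impossible. Since $(\log|m|)'=P-\frac12$, this proves (ii).

The equation for $H$ also gives
$$Q(y)=\xi\int_0^y\frac{|H(u)|^2}{|H(y)|^2}\,\frac{du}u .$$
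For $1\le u\le y$ the ratio under the integral is at most $e^{u-y}(y/u)^2$, by the claim. For $u\le1$ we have $|H(u)|^2\le u|H(1)|^2$. Hence $|Q(y)|\le\kappa(y)|\xi|/y$ for $y\ge1$, where $\kappa$ is a bounded function, independent of $(\xi,d)$, that tends to $1$.

Let $\Lambda=-\log|m|$, so that $\Lambda'=\frac12-P\le1/y$. By the asymptotics ${}_1F_1(a;d+1;y)\sim d!\,e^yy^{a-d-1}/\Gamma(a)$, we have $\Lambda\to0$ at infinity. Equation (6) implies
$$-(\Lambda'+\Lambda)'\le Q^2+\frac{d^2}{4y^2}.$$
Integrating from $y$ to infinity yields $\Lambda'+\Lambda\le(1+o(1))(\xi^2+d^2/4)/y$. We multiply by $e^y$ and integrate from $1$. Since $\Lambda(1)\le C(1+\xi^2+d^2)$ by (i), we obtain (iii). □

*Proof of Proposition 2.* By (1), $\mathbb E\widehat\theta=\int_{|\omega|\le t_*}Mg_\rho\,\overline K$. By the Cauchy–Schwarz inequality, the variance is at most
$$\frac\pi n\|K\|_2^2\int_{|t|\le t_*}\frac{|t|\,dt}{(1+\tau^2)^2}\le\frac\pi n\|K\|_2^2\min(t_*^2,4\eta b^2).$$
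Parseval's identity and $\|g_\rho\|_2^2\le2\pi$ give
$$\Big|\int Mg_\rho\overline K-\int g_\rho\overline F\Big|\le C\|\mathbf 1_{\mathcal E^c}\widehat F\|.$$
Finally, by (2),
$$|Mg_\rho(\omega)|\le\mathbb Ee^{-\gamma|\omega Z|^2}=\frac{e^{-y}}{1+\gamma|\omega|^2/b^2},\qquad y=\frac{\gamma|\omega|^2}{1+\gamma|\omega|^2/b^2}.$$
Changing variables to $y$ shows that $\int_{|\omega|>t_*}|Mg_\rho|^2\le\pi\delta_*/(2\gamma)$. □

### 4.2. Upper bound in Theorem 2(i)

Fix $0<\epsilon<1/10$, and put
$$v=U^2/I,\qquad\bar v=v+U^{1-r/2}.$$
Then $\log U=o(\bar v)$, $\bar v=o(U)$ and $U^{r/2-1}\bar v\asymp1+\Delta_n$. Whenever $T/U\to1$,
$$\log\frac{\varphi^2(T)}{\varphi_n^2}=(1+o(1))\,\beta r\,U^{r/2-1}(U-T).\tag{7}$$

Let
$$\Pi(\lambda)=\frac v{6\gamma}\lambda^3+\epsilon\bar v\lambda^2,\qquad T=U-\frac{\Pi(\gamma)}\gamma-\epsilon\bar v,$$
and choose the cutoff
$$\psi(u)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\sigma}e^{-\lambda(u-T)+\Pi(\lambda)}\,\frac{d\lambda}\lambda,\qquad\sigma>0 .$$
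This is the indicator of $(-\infty,T)$, smoothed by an Airy function and a narrow Gaussian. We have
$$\operatorname{Re}\Pi(\sigma+i\xi)=\Pi(\sigma)-a_\sigma\xi^2,\qquad a_\sigma=\frac{v\sigma}{2\gamma}+\epsilon\bar v .$$
Hence $\psi$ is entire and does not depend on $\sigma$. For $\sigma\ge\gamma$,
$$|\psi(u_1+iu_2)|\le C\exp\Big(-\sigma(u_1-T)+\Pi(\sigma)+\frac{u_2^2}{4a_\sigma}\Big).\tag{8}$$

*Bias.* Put $\kappa=\beta T^{r/2-1}\to0$ and $e=\psi-\mathbf 1_{(-\infty,T)}$. By concavity,
$$e^{-2\beta u^{r/2}}\le e^{-2\beta T^{r/2}}\big(1+e^{-2\kappa(u-T)}\big),\qquad u\ge0 .$$
The function $e$ has the same integral representation as $\psi$, with $e^\Pi$ replaced by $e^\Pi-1$. The integrand now has no pole, and $a_{-\kappa}>0$ for large $n$. So the line can be moved to $\sigma=0$ and to $\sigma=-\kappa$.

On these two lines $\operatorname{Re}\Pi\le\bar v\kappa^2$, and $|\Pi|\le C\bar v|\lambda|^2$ for $|\lambda|\le1$. Therefore
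$$\Big|\frac{e^{\Pi(\lambda)}-1}\lambda\Big|\le e^{\bar v\kappa^2}\min\Big(\frac2{|\lambda|},\,C\sqrt{\bar v}\Big).$$
Plancherel's theorem on the two lines gives
$$\int_0^\infty e(u)^2e^{-2\beta u^{r/2}}du\le Ce^{-2\beta T^{r/2}}\sqrt{\bar v}\,e^{2\bar v\kappa^2}\le C\varphi^2(T)\,(\bar v\kappa^2)^{1/2}e^{2\bar v\kappa^2}.$$
For the indicator itself, the right-hand side of (5) is $(1+o(1))\varphi^2(T)$. Since $\bar v\kappa^2=o(1+\Delta_n)$, the triangle inequality shows that the right-hand side of (5) for $\psi$ is at most
$$\varphi^2(T)\,e^{o(1+\Delta_n)}.\tag{9}$$

*Decay of $\widehat F$.* Put $I'=U^2/(v+\epsilon\bar v)$. Then $I'\le I/(1+\epsilon)$, $I'\le CU^2$ and $I'/U\to\infty$. Let $\theta_0=(U/I')^{1/4}\to0$ and $\boldsymbol\xi=(\xi,d)$.

Take $\boldsymbol\theta=(\theta,\theta')$ with $|\boldsymbol\theta|\le\theta_0$. In the definition of $\widehat F$, replace $u$ by $ue^{-i\theta}$ and $\vartheta$ by $\vartheta-i\theta'$. This gives
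$$|\widehat F(\boldsymbol\xi)|\le Ce^{-\langle\boldsymbol\xi,\boldsymbol\theta\rangle}\int_0^\infty u^{-1/2}e^{\gamma u_1}|\psi(u_1+iu_2)|\,e^{C\sqrt u|\boldsymbol\theta|}du,\qquad u_1+iu_2=ue^{-i\theta}.$$
The deformation is justified by the decay that we establish next. Define $\epsilon'>0$ by $(1+\epsilon')^3=1+\epsilon/(1+\epsilon)$, and split the integral at $(1+\epsilon')U$.

For $u\ge(1+\epsilon')U$, the number $y=u_1-T$ is at least $cu$, and $u_2=o(y)$. Use (8) with $\sigma$ defined by $\Pi'(\sigma)=y$. Then $\Pi(\sigma)\le\sigma y/2$ and $a_\sigma\ge y/(2\sigma)$. Moreover $\sigma\to\infty$ uniformly, because $y/\bar v\to\infty$. Hence
$$|\psi(u_1+iu_2)|\le Ce^{-\sigma y/3}\le Ce^{-(\gamma+2)u},$$
and this range contributes $O(1)$.

For $u\le(1+\epsilon')U$, use (8) with $\sigma=\gamma$. We have $4a_\gamma=2(v+2\epsilon\bar v)\ge2(1+\epsilon')^3U^2/I'$, so
$$\frac{u_2^2}{4a_\gamma}+C\sqrt u|\boldsymbol\theta|\le\frac{I'|\boldsymbol\theta|^2}{2(1+\epsilon')}+C\sqrt U|\boldsymbol\theta|\le\frac{I'|\boldsymbol\theta|^2}2+o(1).$$
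Also $\gamma T+\Pi(\gamma)=\gamma U-\gamma\epsilon\bar v$. Choosing $\boldsymbol\theta$ parallel to $\boldsymbol\xi$, of length $\min(|\boldsymbol\xi|/I',\theta_0)$, we conclude that
$$|\widehat F(\boldsymbol\xi)|\le C\sqrt U\exp\Big(\gamma U-\gamma\epsilon\bar v-\frac{|\boldsymbol\xi|}2\min\Big(\frac{|\boldsymbol\xi|}{I'},\theta_0\Big)\Big).\tag{10}$$

*Stochastic error.* Take $\mathcal E=\{|\boldsymbol\xi|\le I'\theta_0\}$ and $t_*=U$. For large $n$, Lemma 1(iii) gives $|m|\ge\frac12e^{-|\boldsymbol\xi|^2/(2I')}$. By (10),
$$\|K\|_2^2\le U^Ce^{2\gamma U-2\gamma\epsilon\bar v},\qquad\|\mathbf 1_{\mathcal E^c}\widehat F\|^2\le U^Ce^{2\gamma U-\sqrt{I'U}}=o(1/n).$$
Moreover $\delta_*=o(1/n)$. Since $e^{2\gamma U}/n=e^{-2\beta U^{r/2}}$, the bound in Proposition 2 is $o(\varphi_n^2)$.

We have $U-T=\gamma v/6+(1+\gamma)\epsilon\bar v$. So (7) and (9) give
$$\log(R_n/\varphi_n^2)\le\Delta_n+(C\epsilon+o(1))(1+\Delta_n),$$
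with $C$ independent of $\epsilon$. Let $\epsilon\to0$. □

### 4.3. Upper bound in Theorem 3

We first show that sufficiently wide Gaussian smoothings of $W_\rho$ can be estimated at nearly the parametric rate.

**Lemma 2.** *Fix $0<\epsilon<1$ and a compact set $\mathcal K\subset(\gamma,\infty)$. For $\lambda\in\mathcal K$, let $F$ be given by (4) with $\psi(u)=e^{-\lambda u}$. Then $\int g_\rho\overline F$ has an estimator whose mean squared error is at most $Cb^6n^{-1+\epsilon}$, uniformly in $\lambda$ and $\rho$.*

*Proof.* Integration over the angle gives
$$|\widehat F(\xi,d)|=C\Big|\int_0^\infty u^{-1/2-i\xi}e^{-(\lambda-\gamma)u}J_d(|x|\sqrt u)\,du\Big|,$$
where the Bessel function satisfies $|J_d(w)|\le|w/2|^{|d|}e^{|w|}/|d|!$. Rotate the contour through a fixed angle $\theta$ with $(1-\epsilon)\pi/2<\theta<\pi/2$. This gives $|\widehat F|\le C^{|d|+1}\Gamma_de^{-\theta|\xi|}$.

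Lemma 1(i) at $y=2I_*$, together with Lemma 1(ii), gives $|m|\ge b^{-2}c^{|d|+1}\Gamma_de^{-\pi|\xi|/2}$. Since $\Gamma_d$ decreases faster than any geometric sequence,
$$\sum_d\int|\widehat F|^2|m|^{-2(1-\epsilon)}d\xi\le Cb^4 .$$
Take $\mathcal E=\{|m|^2\ge1/n\}$ and $t_*=\infty$. Then $\|\mathbf 1_{\mathcal E^c}\widehat F\|^2\le Cb^4n^{-1+\epsilon}$ and $\|K\|_2^2\le Cb^4n^\epsilon$, and Proposition 2 applies. □

It remains to approximate $1$ by a combination of such exponentials with controlled coefficients. We use a Blaschke product, as in the classical Müntz approximation problem. Fix a small $\epsilon>0$ and a large $Y$, and put
$$A=\frac{(1-\epsilon)\log n}\pi,\qquad T=\frac A\gamma,\qquad\kappa=\beta T^{r/2-1},\qquad h=\frac\pi A,\qquad N=\lceil Y/h\rceil .$$
For $1\le j\le N$ let
$$\mu_j=(\gamma+\epsilon+\kappa)\cosh\big((j-\tfrac12)h\big),\qquad\lambda_j=\mu_j-\kappa .$$
The $\lambda_j$ stay in a compact subset of $(\gamma,\infty)$. Define $\psi(u)=\sum_ja_je^{-\lambda_ju}$ by the partial fraction expansion
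$$\frac1\lambda-\sum_{j=1}^N\frac{a_j}{\lambda+\lambda_j}=\frac{B(\lambda)}{\lambda B(0)},\qquad B(\lambda)=\prod_{j=1}^N\frac{\lambda_j+2\kappa-\lambda}{\lambda_j+\lambda}.$$

*Stochastic error.* Taking residues,
$$|a_j|=\frac{2\mu_j}{\lambda_jB(0)}\prod_{i\ne j}\frac{\mu_i+\mu_j}{|\mu_i-\mu_j|}=\frac{2\mu_j}{\lambda_jB(0)}\prod_{i\ne j}\coth\frac{(i+j-1)h}2\,\coth\frac{|i-j|h}2 .$$
Each positive integer occurs at most twice among the numbers $i+j-1$ and $|i-j|$. Since $\int_0^\infty\log\coth(y/2)\,dy=\pi^2/4$, it follows that
$$|a_j|\le Ce^{\pi^2/(2h)}/B(0)=Cn^{(1-\epsilon)/2}/B(0).$$
Combine the estimators of Lemma 2, taken with $\epsilon/2$ in place of $\epsilon$, using the weights $a_j$. The resulting mean squared error is at most $CN^2b^6n^{-\epsilon/2}B(0)^{-2}=o(B(0)^{-2})$.

*Bias.* The Laplace transform of $1-\psi$ is $B(\lambda)/(\lambda B(0))$, and $|B|=1$ on the line $\operatorname{Re}\lambda=\kappa$. Hence
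$$\int_0^\infty(1-\psi)^2e^{-2\kappa u}du=\frac1{2\kappa B(0)^2}.$$
This bounds the integral in (5) if $r=2$. If $r<2$, it bounds the part $u\le T$, where $\beta u^{r/2}\ge\kappa u$.

For the part $u>T$, note that each factor of $B(i\xi)/B(0)$ has modulus at most $1$ and lies within $2|\xi|/\gamma$ of $1$. Thus $|1-B(i\xi)/B(0)|\le\min(2,2N|\xi|/\gamma)$, and Plancherel's theorem gives $\|\psi\|_2^2\le CN$. So this part is at most $U^Ce^{-2\beta T^{r/2}}$.

Finally, differentiation in $q$ shows that
$$\int_0^\infty\log\frac{\cosh y+q}{\cosh y-q}\,dy=\pi\arcsin q,\qquad0\le q<1 .$$
The integrand decreases in $y$, and it is comparable to $q/\cosh y$ when $q$ is bounded away from $1$. Therefore, for $Y$ and then $n$ large enough,
$$\log B(0)=\sum_j\log\frac{\mu_j+\kappa}{\mu_j-\kappa}\ge(1-\epsilon)A\arcsin\frac\kappa{\gamma+\epsilon+\kappa}.$$

If $r=2$, then $\kappa=\beta$ and $R_n\le CB(0)^{-2}$. If $r<2$, then $R_n\le U^C\big(B(0)^{-2}+e^{-2\beta T^{r/2}}\big)$, and the last display gives $\log B(0)\ge(1-C\epsilon)\beta T^{r/2}$ with $C$ independent of $\epsilon$. In both cases we let $\epsilon\to0$. □

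## 5. Proofs of lower bounds

We construct two states $\rho_\pm=\rho_0\pm V$ whose Wigner functions belong to the class and differ at $x$, but whose data cannot be distinguished. Fix $0<\epsilon<1/10$.

### 5.1. Construction of the density matrix $\rho_0$

Mix the thermal states centered at $x$, with a mean photon number $\nu$ of density $\frac12\nu_0^{1/2}\nu^{-3/2}$ on $(\nu_0,\infty)$:
$$\widetilde W_{\rho_0}(w)=e^{i\langle w,x\rangle}\,\mathbb E\,e^{-(2\nu+1)|w|^2/4}.$$
We choose $\nu_0$ so large that $W_{\rho_0}\in\mathcal A(\beta,r,\epsilon^2L)$.

In the basis of number states displaced to $x$, the state $\rho_0$ is diagonal with entries
$$\mathbb E\frac{\nu^k}{(1+\nu)^{k+1}}\ge c(1+k)^{-3/2}.\tag{11}$$
To see this, restrict $\nu$ to $[\nu_0+k,2(\nu_0+k)]$. Also $\rho_0=\int\rho^\alpha\varpi(\alpha)\,d\alpha$, where, by a similar restriction,
$$\varpi(\alpha)=\mathbb E\big[(2\pi\nu)^{-1}e^{-|\alpha-x|^2/(2\nu)}\big]\ge c(1+|\alpha|)^{-3}.$$

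**Lemma 3.** *Uniformly in $k$, $\phi$ and $I\ge I_*$,*
$$p_{\rho_0}(k|\phi)\ge\frac c{b\,(1+k^2/b^2)}.$$

*Proof.* Under $\rho^\alpha$, the variable $D$ has mean $\mu=\sqrt\eta\,b\,\alpha_\phi$, variance $\Sigma^2=(b^2+\eta|\alpha|^2)/2\ge|\mu|$, and characteristic function $\exp(-\Sigma^2(1-\cos s)+i\mu\sin s)$. Fourier inversion gives the local limit theorem, uniformly in $\mu$. In particular, $\mathbb P(D=k)\ge c/\Sigma$ whenever $|k-\mu|\le\Sigma$ and $\Sigma$ exceeds an absolute constant.

Let $\varrho=C_0(1+|k|/b)$ with $C_0$ large. Consider the rectangle
$$\varrho\le\alpha_{\phi+\pi/2}\le2\varrho,\qquad\Big|\alpha_\phi-\frac k{\sqrt\eta\,b}\Big|\le\frac{b+\varrho}{2b}.$$
On it, $|\alpha|\asymp\varrho$, $\Sigma\asymp b+\varrho$, and both conditions above hold. Its area is $\varrho(b+\varrho)/b$. Integrating against $\varpi$ gives $p_{\rho_0}(k|\phi)\ge c/(b\varrho^2)$. □

### 5.2. Construction of the perturbation

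For a sequence $T\to\infty$, put
$$\kappa=\tfrac12\beta rT^{r/2-1},\qquad A_0=(1-\epsilon)\sqrt{8\pi L\kappa}\;e^{-\beta T^{r/2}+\kappa T}.$$
Let $B=B_n$ be holomorphic near the closed right half-plane, real on the positive axis, and bounded by $1$ on that half-plane. If $r=2$, we also require that its supremum $\|B\|_\infty$ tend to $0$. Define
$$\mathcal F(\lambda)=\frac{A_0B(\lambda)}{(\lambda+\kappa)(1+\lambda)^5},\qquad f(u)=\frac{e^{-\kappa u}}{2\pi i}\int_{i\mathbb R}\mathcal F(\lambda)e^{\lambda u}d\lambda .$$
The function $f$ is real, of class $C^4$, and zero for $u\le0$. It satisfies
$$|f^{(j)}(u)|\le CA_0\|B\|_\infty\kappa^{-1}e^{-\kappa u},\qquad0\le j\le4 .\tag{12}$$
Let $V$ be the operator with $\widetilde W_V(w)=f(|w|^2)e^{i\langle w,x\rangle}$.

*Positivity.* The $k$th number state has $\widetilde W(w)=l_k(|w|^2)$, where $l_k(u)=L_k(u/2)e^{-u/4}$ and $L_k$ is the Laguerre polynomial. The functions $l_k/\sqrt2$ form an orthonormal basis of $\mathbb L_2(0,\infty)$. So $V$ is diagonal in the same basis as $\rho_0$, with entries $V_k=\frac12\int fl_k$.

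We have $|l_k|\le1$ and $\mathcal Ll_k=(k+\frac12)l_k$, where $\mathcal Lf=-2(uf')'+uf/8$. Integration by parts and (12) give
$$|V_k|\le(k+\tfrac12)^{-2}\|\mathcal L^2f\|_1\le CA_0\|B\|_\infty\kappa^{-4}(1+k)^{-2}=o(1)(1+k)^{-2}.$$
Also $\operatorname{Tr}V=f(0)=0$. By (11), $\rho_\pm$ are states for large $n$.

*Membership in the class.* By concavity, $\beta u^{r/2}\le\beta T^{r/2}+\kappa(u-T)$. By Plancherel's theorem, $\int f^2e^{2\kappa u}du\le A_0^2/(2\kappa)$. Hence
$$\int|\widetilde W_V|^2e^{2\beta|w|^r}dw=\pi\int f^2e^{2\beta u^{r/2}}du\le4\pi^2L(1-\epsilon)^2 .$$
The triangle inequality gives $W_{\rho_\pm}\in\mathcal A(\beta,r,L)$.

*Separation.* We have $W_V(x)=\frac1{4\pi}\int f=\mathcal F(\kappa)/(4\pi)$, that is,
$$W_V(x)^2=(1-\epsilon)^2\varphi^2(T)\,e^{2\kappa T}B(\kappa)^2(1+\kappa)^{-10}.\tag{13}$$

*Distance between the models.* By (1) and (2), for any $0\le\sigma<\gamma+\kappa$,
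$$\Psi(s):=\sum_kp_V(k|\phi)e^{isk}=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\sigma}\mathcal F(\lambda)\,\Theta_{\gamma+\kappa-\lambda}(s)\,d\lambda .\tag{14}$$
Writing $4\eta\zeta=\sigma'+i\xi'$, we compute
$$|\Omega|^2\operatorname{Re}\frac X\Omega=S_1^2\big|b\xi'S_1e^{i\phi}-\sqrt\eta\,S_0x\big|^2+\sigma'b^2S_1^2(S_0^2+\sigma'S_1^2)+\sigma'\eta|x|^2S_1^4 .\tag{15}$$
In particular, on the line of integration $\Theta_\zeta$ is bounded and $\partial_s\Theta_\zeta=O(1+|\zeta|^2)$. So $\Psi$ is a periodic $C^1$ function. Lemma 3 and Parseval's identity give
$$\sum_k\frac{p_V(k|\phi)^2}{p_{\rho_0}(k|\phi)}\le C\|\Psi\|_*^2,\qquad\|\Psi\|_*^2:=\int_{-\pi}^\pi\big(b|\Psi|^2+b^{-1}|\Psi'|^2\big)ds .$$

Suppose that
$$n\sup_\phi\|\Psi\|_*^2\to0 .\tag{16}$$
By the chain rule, the Kullback divergences of the laws $\mathbb P_\pm$ of the sample from its law under $\rho_0$ tend to zero. This is also true for sequentially chosen phases. Hence $\int\min(d\mathbb P_+,d\mathbb P_-)\to1$. The average of the two squared errors of any estimator is at least $W_V(x)^2$ at every sample point, so
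$$R_n\ge(1-o(1))\,W_V(x)^2 .\tag{17}$$
It remains to choose $T$ and $B$ and to check (16).

### 5.3. Lower bound in Theorem 3

Put $A=(1+\epsilon)\log n/\pi$, $T=A/\gamma$ and
$$B(\lambda)=U^{-1}e^{-\pi A/2}\cosh\Big(A\arccos\frac\lambda{\gamma+\kappa}\Big).$$
Since $\cosh$ is even, $B$ is holomorphic off $(-\infty,-\gamma-\kappa]$. We use the identity
$$\cos(\operatorname{Re}\arccos w)=\frac{2\operatorname{Re}w}{|w+1|+|w-1|}.$$
It shows that $|B|\le1/U$ on the right half-plane. It also shows that, on each circle $|\lambda-\lambda_0|=\delta\lambda_0$ with $\lambda_0\ge\gamma+\kappa$,
$$|B(\lambda)|\le\exp\Big(-\frac{\pi A}2+A\arccos\frac{1-\delta}{1+\delta}\Big)\le n^{-1/2-\epsilon/4},$$
provided that $\delta>0$ is a sufficiently small constant.

For $s\ne0$, the only singularity of the integrand of (14) in the right half-plane is the zero of $\Omega$, located at
$$\lambda_0=\gamma+\kappa+\frac{S_0^2}{4\eta S_1^2}.$$
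The integrand is $O(|\lambda|^{-6})$ at infinity, so the line can be replaced by the circle around $\lambda_0$. On this circle,
$$|\Omega|=\delta\big(S_0^2+4\eta(\gamma+\kappa)S_1^2\big)\asymp1 .$$
Consequently $|\zeta|S_1^2\le C$ and $|X|\le Cb^2$. The $s$-derivatives of $\Omega$ and $X$ are at most $Cb^2(1+|\lambda|)$. Therefore
$$|\Theta_\zeta|+|\partial_s\Theta_\zeta|\le(1+|\lambda|)e^{Cb^2},\qquad\|\Psi\|_*\le e^{Cb^2}n^{-1/2-\epsilon/4}.$$
Since $b^2=o(\log n)$, condition (16) holds.

Finally,
$$B(\kappa)\ge\frac1{2U}\exp\Big(-A\arcsin\frac\kappa{\gamma+\kappa}\Big).$$
If $r=2$, then $\kappa=\beta$, and (13) is at least $cU^{-2}\exp\big(-2A\arcsin\frac\beta{\beta+\gamma}\big)$. If $r<2$, then $A\arcsin\frac\kappa{\gamma+\kappa}\sim\kappa T$, and (13) is at least $\exp(-2\beta T^{r/2}(1+o(1)))$. Apply (17) and let $\epsilon\to0$. □

### 5.4. Lower bounds in Theorem 2

Both parts will follow from one statement.

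**Lemma 4.** *Let $0<r<2$ and $\liminf I_n/U>0$. Let $v=v_n$ satisfy $0<v\le U^2/I_n$ and $v=o(U)$. Then*
$$\log\frac{R_n}{\varphi_n^2}\ge(1-o(1))\,\frac{\beta\gamma r}6\,U^{r/2-1}v-o(1).$$

*Proof.* Put $\bar v=v+U^{1-r/2}$. For a large constant $\mu$, let
$$j=\Big\lfloor\frac{(1-5\epsilon)\mu^3v}{4\gamma}\Big\rfloor,\qquad a=\frac{2j}{3\mu^3},\qquad T=U-a\gamma^2+\epsilon\bar v .$$
Thus $a\le(1-5\epsilon)v/(6\gamma)$, with equality up to $O(1)$. We take
$$B(\lambda)=e^{-\lambda(T-2j/\mu)}\Big(\frac{\mu-\lambda}{\mu+\lambda}\Big)^j .$$
For $0\le\sigma\le\gamma+1$,
$$\log|B(\sigma+i\xi)|=-\sigma T+j\Big[\frac{2\sigma}\mu-\operatorname{artanh}\frac{2\mu\sigma}{\mu^2+\sigma^2+\xi^2}\Big].$$
The bracket is concave in $\xi^2$ and at most $2\sigma/\mu$. At $\xi=0$ it is at most $-2\sigma^3/(3\mu^3)$, and its slope in $\xi^2$ is $2\mu\sigma/(\mu^2-\sigma^2)^2$. Hence, for $\mu$ large enough,
$$\log|B(\sigma+i\xi)|\le-\sigma T-a\sigma^3+3(1+\epsilon)a\sigma\min(\xi^2,\mu^2).\tag{18}$$

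Also $e^{\kappa T}B(\kappa)=\exp(O(v\kappa^3))$. By (7), (13) and (17), the lemma follows on letting $\epsilon\to0$, once (16) is proved. We split the integral defining $\|\Psi\|_*^2$ at $t^2=(1-\epsilon)U$.

*Low frequencies: $t^2\le(1-\epsilon)U$.* The function $f$ vanishes below $T-2j/\mu=(1-o(1))U$. By (12), $g_V$ and its gradient are therefore bounded by $n^{-1/2+o(1)}$. They vanish at $te^{i\phi}Z$ unless $|Z|\ge1+\epsilon/3$, and
$$\mathbb E\big[(1+|Z|)\mathbf 1_{\{|Z|\ge1+\epsilon/3\}}\big]\le Ce^{-cb^2}\le Cn^{-c},$$
because $b^2\ge cU$. In this range $\tau=O(1)$ and $dt/ds\asymp b$. So (1) gives $|\Psi|+|\Psi'|/b\le n^{-1/2-c}$ for large $n$. The contribution to $\|\Psi\|_*^2$ is $O(\sqrt U\,n^{-1-2c})$.

*High frequencies: $t^2>(1-\epsilon)U$.* In (14) take $\sigma=\gamma+\kappa-1/U\to\gamma$, and write $\lambda=\sigma-i\xi$, so that $\zeta=1/U+i\xi$. Let $q=U(1+|\xi|)$. Then $|\Omega|\ge c/U$, and differentiating (2) gives
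$$|\partial_s\Theta_\zeta|\le Cq^2\,b\,(1+b|S_1|)\,|\Theta_\zeta| .$$
The first two terms of (15) give
$$\operatorname{Re}\frac X\Omega\ge E(t,\xi)+\frac{cb^2S_1^2}{q^2},\qquad E(t,\xi)=\frac{b^2\,|\xi e^{i\phi}-x/(2t)|^2}{(b^2/t^2+1/U)^2+\xi^2}.$$
Moreover $b\int_{-\pi}^\pi(1+b|S_1|)^2e^{-2cb^2S_1^2/q^2}ds\le Cq^3$. Thus the norm $\|\Theta_\zeta\|_*$, restricted to the present range, is at most
$$CU^5(1+|\xi|)^4\exp\big(-\inf_tE(t,\xi)\big),\tag{19}$$
where the infimum is over the same range.

If $|\xi|\ge U^{-1/4}$, then $x/(2t)=o(|\xi|)$ uniformly. Using $cU\le b^2\le2U^2/v$ and $v=o(U)$, we obtain for large $n$
$$E(t,\xi)\ge\frac{(1-o(1))\min(\xi^2,\mu^2)}{b^2(1-\epsilon)^{-2}U^{-2}+O(1/U)}\ge(1-3\epsilon)\frac v2\min(\xi^2,\mu^2).$$
By the choice of $a$, this dominates the last term of (18). If $|\xi|<U^{-1/4}$, that term is $o(\bar v)$.

We now insert (18) and (19) into (14), and use $A_0e^{-\sigma T}\le Ce^{-\beta T^{r/2}-\gamma T}$. The high frequencies contribute to $\|\Psi\|_*$ at most
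$$CU^5\exp\big(-\beta T^{r/2}-\gamma T-a\gamma^3+o(\bar v)\big)=n^{-1/2}\exp\big(-\gamma\epsilon\bar v+o(\bar v)\big).$$
Here we used $T^{r/2}-U^{r/2}=o(\bar v)$ and $\log U=o(\bar v)$. This proves (16). □

*End of the proof of Theorem 2.* For (i), apply Lemma 4 with $v=U^2/I_n$ and combine it with Section 4.2.

For (ii), it suffices to consider subsequences along which $I_n/\log n$ converges. If the limit is zero, the claim follows from Theorem 3, because $\pi>2$.

If the limit is positive, every positive sequence $v=o(U)$ is admissible in Lemma 4 for large $n$. Put $\delta_n=U^{-r/2}\log(R_n/\varphi_n^2)$, and suppose that $\limsup\delta_n\le0$ along a further subsequence. With $\delta_n'=\max(\delta_n,U^{-r/2})\to0$ and $v=U\sqrt{\delta_n'}$, Lemma 4 gives
$$\delta_n'\ge\delta_n\ge c\sqrt{\delta_n'}-o(\delta_n'),$$
which is impossible. □

## References

[1] Aubry, J.-M., Butucea, C. and Meziani, K. (2009). State estimation in quantum homodyne tomography with noisy data. *Inverse Problems* **25** 015003.

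[2] Avagyan, A., Knill, E. and Glancy, S. (2026). Analysis of a homodyne-like measurement scheme using photon counters and weak local oscillator. arXiv:2611.23968.

[3] Banaszek, K. and Wódkiewicz, K. (1997). Operational theory of homodyne detection. *Phys. Rev. A* **55** 3117.

[4] Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* **56** 36–67.

[5] Braunstein, S. L. (1990). Homodyne statistics. *Phys. Rev. A* **42** 474–481.

[6] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[7] Butucea, C., Guţă, M. and Artiles, L. (2007). Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* **35** 465–494.

[8] Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52**.

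[9] Lounici, K., Meziani, K. and Peyré, G. (2018). Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. *Ann. Statist.* **46** 1318–1351.

[10] *NIST Digital Library of Mathematical Functions*, Chapters 5 and 13.

[11] Olivares, S., Allevi, A. and Bondani, M. (2020). On the role of the local oscillator intensity in optical homodyne-like tomography. *Phys. Lett. A* **384** 126354.

[12] Olivares, S., Allevi, A., Caiazzo, G., Paris, M. G. A. and Bondani, M. (2019). Quantum tomography of light states by photon-number-resolving detectors. *New J. Phys.* **21** 103045.

[13] Tyc, T. and Sanders, B. C. (2004). Operational formulation of homodyne detection. *J. Phys. A* **37** 7341–7357.

[14] Vogel, W. and Grabow, J. (1993). Statistics of difference events in homodyne detection. *Phys. Rev. A* **47** 4227.

[15] Welsch, D.-G., Vogel, W. and Opatrný, T. (1999). Homodyne detection and quantum state reconstruction. *Progress in Optics* **39** 63–211.
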